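# Sequential Budget Allocation for Subset Selection Using Partitioned Regression Metamodels: The Best Attainable Fraction of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the top-$m$ of $t$ simulated designs when the domain has $l$ partitions and the mean performance is quadratic within each. Existing rules for this problem approximate the best static allocation, which depends on the unknown means. Let $R^*$ be the exact optimal static convergence rate of the probability of false selection. We construct a sequential procedure that does not know the means and attains the rate $R^*/(\ln l+4\ln\rho+8.5)$ on every instance, where $\rho$ is the ratio of the largest to the smallest noise variance. No procedure can reduce the denominator below $\ln l-2.4$. Neither bound depends on $m$, $t$ or the design locations, and the result extends to all linear metamodels of bounded dimension. A second allocation rule attains a fraction of $R^*$ that is also independent of $l$ when the partitions refine a regular function.

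**Keywords:** Simulation optimization; ranking and selection; subset selection; regression; large deviations.

## 1. Introduction

Stochastic simulation is often the only practical way to compare designs of a complex system, and each replication can be expensive. A decision maker who needs a shortlist of $m$ good designs must therefore decide where to spend a fixed number of replications. This is a ranking and selection (R&S) problem, and a standard criterion is the exponential rate at which the probability of false selection (PFS) decreases with the budget.

Chen et al. (2000) introduced optimal computing budget allocation (OCBA), and Glynn and Juneja (2004) characterized the static allocation with the best rate. Top-$m$ versions were developed by Chen et al. (2008) and Zhang et al. (2021). Quadratic metamodels were used to select the best design by Brantley et al. (2013), and on partitioned domains by Brantley et al. (2014) and Xiao et al. (2015). Gao et al. (2019) extended this approach to the top-$m$ problem. Their main result (Theorems 3–5) is an approximately optimal static allocation, called OCBA-mrp, derived for three support designs per partition as the number of partitions grows.

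That allocation is a function of the true means. It is implemented by substituting estimates, and no rate is proved for the resulting procedure. The distinction matters, since procedures that converge to an optimal static allocation can have rate zero (Wu and Zhou, 2018; Li and Wan, 2026).

Without regression, the cost of not knowing the means is well studied. Elimination procedures lose a factor of order $\ln t$, both for $m=1$ (Audibert et al., 2010) and for general $m$ (Bubeck et al., 2013). A logarithmic loss is unavoidable (Carpentier and Locatelli, 2016; Degenne, 2023). The closest results to ours are the lower bound of Goldberger (2026) and the procedure of Khair and Komiyama (2026). Together they show that the loss is $\ln t+O(1)$ for $m=1$, equal variances and no metamodel. The static benchmark without a metamodel can, however, be arbitrarily smaller than the one with it (Section 5).

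For linear models, the fixed-budget guarantees we know of concern $m=1$. They involve the raw performance gaps (Yang and Tan, 2022), or additional complexity terms and logarithmic factors (Katz-Samuels et al., 2020; Balagopalan et al., 2026). Top-$m$ selection in linear models has been studied at fixed confidence (Réda et al., 2021). None of these results determines the loss in the model of Gao et al. (2019).

The first contribution of this paper is to determine that loss up to an additive constant. For quadratic metamodels with a bounded variance ratio it is $\ln l+O(1)$, however many designs the partitions contain. The benchmark is the exact static optimum, with no restriction on the support designs and no limit in $l$. The main step is an allocation rule that superposes optimal designs for nested sets of near-critical points and loses nothing in the leading term from the correlation within partitions. The second contribution is an instance-dependent guarantee that does not involve $l$, together with a converse.

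Several ingredients have precedents. The $m$-th best design is used as a pivot in Gao et al. (2019). Harmonic weights come from Audibert et al. (2010), and more general schedules from Shahrampour et al. (2017). Allocating at the current estimate so as to penalize all alternatives at once is the idea of Komiyama et al. (2022). Our estimator is a least-mean-squares recursion, analyzed by a stochastic version of the energy argument of Hassibi et al. (1996). The final stage resembles the majority vote of Boyer and Moore (1991). The lower bounds embed the instances of Goldberger (2026) in the regression model.

Section 2 formulates the problem and states the main theorems. Section 3 constructs the allocation rules, and Section 4 gives the sequential algorithm. Section 5 contains examples and Section 6 concludes. All proofs are in the Supplement.

## 2. Subset Selection Strategy for Partitioned Domains

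### 2.1 Problem formulation

Smaller means are better. We use the following notation.

- $X$: the set of $t$ designs, a disjoint union of nonempty partitions $X_1,\dots,X_l$, with $l\ge2$;
- $\mathcal F_h$: the linear space of metamodels on $X_h$, of dimension $d_h\le d$, where $d\ge3$;
- $\mathcal F$: the functions on $X$ whose restriction to each $X_h$ lies in $\mathcal F_h$;
- $\sigma_h^2$: the known noise variance in partition $h$, with $\sigma(x)=\sigma_h$ for $x\in X_h$;
- $\rho$: the ratio $\sigma_{\max}^2/\sigma_{\min}^2$;
- $S(f)$: the set of the $m$ designs with the smallest values of $f$, where $1\le m<t$;
- $\mathcal F^\circ$: the functions $f\in\mathcal F$ for which $S(f)$ is unique.

We assume that each $\mathcal F_h$ contains the constants and separates the points of $X_h$. Since $X_h$ is finite, $\mathcal F_h$ then contains an injective function. The model of Gao et al. (2019) is the *quadratic case*: $X_h\subset\mathbb R$, $\mathcal F_h$ is spanned by $1,x,x^2$, and $d=3$.

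A replication at $x$ returns $f(x)$ plus independent $N(0,\sigma(x)^2)$ noise. A *procedure* $\pi$ is given a budget $n$, chooses at most $n$ replications sequentially, possibly at random, and selects $m$ designs. It does not know $f$. Its rate is
$$R_\pi(f)=\liminf_{n\to\infty}-\frac1n\ln \mathrm{PFS}_n(f).$$
A pair of designs is *crossing* for $f$ if exactly one of them belongs to $S(f)$.

### 2.2 Optimization model under the large deviations framework

An *allocation* is a vector $w\in[0,\infty)^X$. Its mass is $|w|=\sum_xw(x)$, and $w_h$ is its restriction to $X_h$. Put $\|g\|_w^2=\sum_xw(x)g(x)^2/\sigma(x)^2$ and
$$
\begin{aligned}
I_w(x)&=\inf\{\|g\|_w^2:\ g\in\mathcal F,\ g(x)=1\},\\
I_w(x,y)&=\inf\{\|g\|_w^2:\ g\in\mathcal F,\ g(x)-g(y)=1\}.
\end{aligned}\tag{1}
$$
These are the reciprocal variances of the weighted least squares estimates of $f(x)$ and $f(x)-f(y)$, and are zero when the quantity is not estimable. As infima of linear functions of $w$, they are homogeneous, superadditive and upper semicontinuous. In particular, the optima over allocations below are attained.

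By the theorem of Kiefer and Wolfowitz (1960), there is an allocation $\xi_h$ on $X_h$ with
$$|\xi_h|=d_h,\qquad g(x)^2\le\sigma_h^2\|g\|_{\xi_h}^2\quad(g\in\mathcal F,\ x\in X_h).\tag{2}$$
Write $\xi=\sum_h\xi_h$. For $f\in\mathcal F^\circ$, define
$$H(f)=\min\{|u|:\ (f(x)-f(y))^2I_u(x,y)\ge1\text{ for all crossing }(x,y)\}.\tag{3}$$

**Lemma 1.** *Consider static sampling with proportions $\alpha$ under which $f$ is estimable, followed by selection of the top-$m$ fitted values. The convergence rate of the PFS is*
$$\tfrac12\min_{(x,y)\text{ crossing}}(f(x)-f(y))^2I_\alpha(x,y).\tag{4}$$
*Its supremum over $\alpha$ is $R^*(f)=1/(2H(f))$.*

Thus $R^*(f)$ is the exact asymptotic value of the problem posed by Gao et al. (2019). It differs from their approximation in two ways. First, their Lemma 3 retains only comparisons with the $m$-th best design. This gives a lower bound on (4), which vanishes when the $(m-1)$-th and $m$-th smallest means coincide. Second, their Theorem 4(a) puts the whole budget of each noncritical partition on one design. Read as a static allocation, this makes (4) zero whenever such a partition has a second design, whose comparisons are then not estimable.

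We seek the smallest loss that can be guaranteed without knowing $f$:
$$P=\inf_\pi\ \sup_{f\in\mathcal F^\circ}\frac{R^*(f)}{R_\pi(f)}.$$

### 2.3 Asymptotically optimal solution

Let
$$\kappa=\ln l+(d+1)(2+\ln\rho)+\tfrac12,\qquad L=\min\{l,\ 1+\max(m,t-m)\}.$$
We always have $L>l/2$, and $L=l$ if each partition has at least two designs.

**Theorem 1.** *(a) The algorithm of Section 4, used with Rule A of Section 3, satisfies $R_\pi(f)\ge R^*(f)/\kappa$ for every $f\in\mathcal F^\circ$.*

*(b) Label any $L$ partitions so that $\sigma_1\le\dots\le\sigma_L$, and put $\tau_j^2=\sum_{i<j}\sigma_i^2$. Then*
$$P\ \ge\ \sum_{j=2}^L\frac{\sigma_j^2}{(\sigma_j+\tau_j)^2}\ \ge\ \ln L-2.4.$$

*In particular, in the quadratic case with at least two designs per partition,*
$$\ln l-2.4\ \le\ P\ \le\ \ln l+4\ln\rho+8.5 .$$

The term in $\ln\rho$ cannot be dropped. If $L=l$ and $\sigma_j^2=2^j$, part (b) gives $P\ge(l-1)/4=(\log_2\rho)/4$.

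Theorem 1 concerns the worst instance. To describe easier ones, let $I^*(x,y)=\max_{|v|=1}I_v(x,y)$ and
$$H_0(f)=\max_{(x,y)\text{ crossing}}\frac1{(f(x)-f(y))^2I^*(x,y)}.$$
This is the cost of the hardest single comparison, and $H_0\le H$ by (3). The *gap* of a partition is the least value of $|f(x)-f(y)|$ over crossing pairs with $x$ in that partition. Sort the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(l)}$. For weights $\lambda_1\ge\dots\ge\lambda_l>0$, put
$$H_\lambda(f)=\max\Big\{\frac{H_0(f)}{\lambda_1},\ \max_{2\le r\le l}\frac{6\sigma_{\max}^2}{\lambda_r\Delta_{(r)}^2}\Big\}.\tag{5}$$

**Theorem 2.** *(a) If $\sum_r\lambda_r\le1$, the algorithm used with Rule B satisfies $R_\pi(f)\ge1/(2(d+1)H_\lambda(f))$ for every $f\in\mathcal F^\circ$.*

*(b) If any procedure satisfies $R_\pi(f)\ge1/(2cH_\lambda(f))$ for every $f\in\mathcal F^\circ$, then $\lambda_2+\dots+\lambda_L\le6c\rho$.*

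For a fixed infinite sequence of weights and bounded $d$ and $\rho$, a guarantee of this form with a constant independent of $l$ is therefore possible exactly when the weights are summable. The next result applies this to the setting that motivates partitioning.

**Corollary 1.** *Let $X_h\subset[(h-1)/l,h/l]$, and let $f\in\mathcal F^\circ$ be the restriction of a $K_1$-Lipschitz function on $[0,1]$. Let $f_{(m)}$ be the $m$-th smallest mean. Suppose that, for every $s>0$, the set $\{x\in[0,1]:|f(x)-f_{(m)}|\le s\}$ is covered by $K_3$ intervals of total length at most $K_2s$. Then Rule B with $\lambda_r=1/(r(r+1))$ gives*
$$R_\pi(f)\ge\frac{R^*(f)}{9(d+1)\rho\,(K_1K_2+K_3)^2}.$$

The procedure does not use $K_1,K_2,K_3$, and the bound does not depend on $l$ or $t$.

## 3. Allocation Rules

Let $\mu\in\mathcal F$ be an estimate of $f$. Let $\hat S(\mu)$ consist of the $m$ designs with the smallest values of $\mu$, with ties broken in a fixed order throughout. Let the *pivot* $p$ be a member of $\hat S(\mu)$ with the largest value, and let $b$ be its partition. Put $\eta(x)=|\mu(x)-\mu(p)|$.

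A *rule* assigns an allocation $w(\mu)$ to each $\mu$. It *separates at level* $\Gamma:\mathcal F^\circ\to(0,\infty)$ if
$$\|f-\mu\|_{w(\mu)}^2\ge\Gamma(f)\qquad\text{whenever }f\in\mathcal F^\circ,\ \hat S(\mu)\ne S(f).\tag{6}$$
Both of our rules rest on the following observation.

**Lemma 2.** *Suppose $\hat S(\mu)\ne S(f)$, and put $\delta=f-\mu$. There is a design $z$ such that $(z,p)$ is crossing for $f$ and*
$$|f(z)-f(p)|+\eta(z)=|\delta(z)-\delta(p)|.$$
*Moreover, every $x$ with $\eta(x)\le\eta(z)$ forms a crossing pair with some $q\in\{z,p\}$, and*
$$|f(x)-f(q)|\le|\delta(x)|+|\delta(z)|+2|\delta(p)|.$$

### 3.1 Rule A: nested optimal designs

List the designs outside $X_b$ as $z_1,\dots,z_{t'}$ in nondecreasing order of $\eta$, and let $Z_k=\{z_1,\dots,z_k\}$. For $h\ne b$, let $u_h^k$ solve the convex problem
$$c_h^k=\min\{|u|:\ u\text{ is an allocation on }X_h,\ I_u(x)\ge1\text{ for all }x\in Z_k\cap X_h\}.$$
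By (2), $c_h^k\le d\sigma_h^2$. The totals $C_k=\sum_{h\ne b}c_h^k$ are nondecreasing in $k$. Define
$$U(C)=\max\Big\{3\sigma_{\min}^2,\ \frac C{d+1},\ C-(2d+4)\sigma_{\max}^2\Big\}.\tag{7}$$
With $\psi_k=1/U(C_k)$ and $\psi_{t'+1}=0$, Rule A is
$$w(\mu)=\xi_b+\sum_{k=1}^{t'}(\psi_k-\psi_{k+1})\sum_{h\ne b}u_h^k.\tag{8}$$

**Lemma 3.** *Rule A has mass at most $\kappa-1$ and separates at level $1/H$.*

The precision given to a design is roughly the reciprocal of the cost of estimating all designs closer to the pivot. Measuring this cost by $C_k$, rather than by a count of designs or partitions, is what gives the coefficient one in front of $\ln l$.

### 3.2 Rule B: ranked partitions

Order the partitions as $h_1=b,h_2,\dots,h_l$ by nondecreasing $\min_{x\in X_h}\eta(x)$. Rule B is $w(\mu)=\sum_r\lambda_r\xi_{h_r}$.

**Lemma 4.** *If $\sum_r\lambda_r\le1$, Rule B has mass at most $d$ and separates at level $1/H_\lambda$.*

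## 4. Sequential Budget Allocation Algorithm

Choose a basis in each $\mathcal F_h$, so that $f(x)=\phi(x)^T\beta$ with $\beta$ of dimension at most $dl$. Let $M(w)=\sum_xw(x)\phi(x)\phi(x)^T/\sigma(x)^2$ and $D=ld(d+1)/2$.

By Carathéodory's theorem for cones, each $w_h$ can be replaced by an allocation on at most $d(d+1)/2$ designs with the same information matrix. The mass is unchanged because $|w_h|=\sigma_h^2\|1\|_{w_h}^2$. Rounding up gives an integer allocation $[w]$ with
$$M([w])\succeq M(w),\qquad |[w]|\le|w|+D.$$

**INPUT:** A rule with mass at most $W$. Put $B=\lceil\sqrt n\rceil$ and define $N$ by $N(W+1)+2D=n/(B+4dl)$. Put $\nu=2(NW+D)$ and $G=M(\nu\xi)$.

**INITIALIZE:** Simulate $[2\nu\xi]$. Let $\beta_1$ be the weighted least squares estimate.

**LOOP 1: FOR** $j=1,\dots,B$ **DO**

- **VOTE:** Put $\mu_j=\phi^T\beta_j$ and append $\hat S(\mu_j)$ to a list, keeping repetitions.
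- **SIMULATE:** Simulate $[Nw(\mu_j)]$.
- **UPDATE:** Summing over the new replications $(x,Y)$, set
$$\beta_{j+1}=\beta_j+G^{-1}\sum\phi(x)\,\frac{Y-\mu_j(x)}{\sigma(x)^2}.$$

**LOOP 2: WHILE** the list contains two different sets $S'$ and $S''$ **DO**

- **ALLOCATE:** Pick $x\in S'\setminus S''$, $y\in S''\setminus S'$, and $v$ of unit mass attaining $I^*(x,y)$.
- **SIMULATE:** Simulate $[Nv]$, and estimate $f(x)-f(y)$ by weighted least squares from these replications only.
- **UPDATE:** Delete one copy of $S'$ if the estimate is positive, and one copy of $S''$ otherwise.

**SELECT** the set that remains.

**Theorem 3.** *Suppose the rule separates at a level $\Gamma\le1/H_0$, and $\sqrt n>2dl(d+3)$. Then the algorithm uses at most $n$ replications, and for every $f\in\mathcal F^\circ$,*
$$\mathrm{PFS}_n(f)\le2^{(dl+3B)/2}\exp\Big(-\frac{\big(n-2dl(d+3)\sqrt n\big)\,\Gamma(f)}{2(W+1)}\Big).\tag{9}$$
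*In particular, $R_\pi(f)\ge\Gamma(f)/(2(W+1))$.*

Since $1/H\le1/H_0$ and $1/H_\lambda\le1/H_0$, Theorems 1(a) and 2(a) follow from Lemmas 3 and 4.

One procedure can nearly achieve both guarantees. Let $\epsilon>0$ satisfy $a=(d+1)/(\epsilon\kappa)\le1$, and add $a$ times Rule A to Rule B. The sum separates at level $\max\{a/H,1/H_\lambda\}$, and we may take $W+1=(d+1)(1+1/\epsilon)$. Hence
$$R_\pi(f)\ge\frac1{1+\epsilon}\max\Big\{\frac{R^*(f)}\kappa,\ \frac{\epsilon}{2(d+1)H_\lambda(f)}\Big\}.$$

## 5. Examples

The following illustrations are analytical. We report no simulation experiments.

**Example 1: the role of the metamodel.** Let $m=1$ and $f(x)=x$ on a grid $X_1\subset[0,1]$ containing $0$, $1/2$ and $1$. Let all other means be at least one. For a quadratic $g$, the quantity $|g(y)-g(0)|$ is at most an absolute constant times $y\max\{|g(0)|,|g(1/2)|,|g(1)|\}$. So, for fixed $l$ and variances, $R^*(f)$ stays bounded away from zero as the grid is refined. Without the metamodel, the optimal static rate tends to zero. Guarantees relative to that benchmark therefore do not imply Theorem 1.

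**Example 2: twenty partitions.** Take $l=20$ quadratic partitions with equal variances, as in Experiment 4 of Gao et al. (2019). By (2), the fixed proportions $\xi/|\xi|$ guarantee the rate $R^*/60$. Theorem 1 guarantees $R^*/11.5$, for every $m$ and every grid.

**Example 3: approximately quadratic means.** A standard change of measure extends the guarantees beyond the exact model.

**Proposition 1.** *Let $f$ be any function on $X$ with the same unique top-$m$ set as $f_0\in\mathcal F^\circ$. If $|f(x)-f_0(x)|\le\epsilon\sigma(x)$ for all $x$, then every procedure satisfies*
$$R_\pi(f)\ge\big(\sqrt{R_\pi(f_0)}-\epsilon/\sqrt2\big)_+^2 .$$

## 6. Conclusions

For top-$m$ selection with partitioned quadratic metamodels and a bounded variance ratio, not knowing the means costs a factor $\ln l+O(1)$ in the optimal convergence rate. The number of designs does not enter. For regular functions the cost stays bounded as the partitions are refined.

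We have not determined the additive constant, and we assume normal noise with known variances. The remainder terms in (9) make it a large-budget guarantee, so the behavior of the algorithm at small budgets remains to be studied.

## Supplement

We first record three consequences of (1) and (2). Setting a function of $\mathcal F$ to zero outside one partition keeps it in $\mathcal F$. Hence $I_w(x)$ depends only on $w_h$ when $x\in X_h$, and
$$g(x)^2I_w(x)\le\|g\|_{w_h}^2\qquad(g\in\mathcal F).\tag{10}$$

For $x\in X_a$ and $y\in X_b$ with $a\ne b$,
$$I_w(x,y)\le I_w(x),\qquad I_w(x,y)\le\frac{|w_a|+|w_b|}{(\sigma_a+\sigma_b)^2}.\tag{11}$$
For the first inequality, use functions supported on $X_a$. For the second, use the function equal to $\sigma_a/(\sigma_a+\sigma_b)$ on $X_a$, to $-\sigma_b/(\sigma_a+\sigma_b)$ on $X_b$, and to zero elsewhere.

Finally, let $x\ne y$ both lie in $X_b$, and let $|v|=1$. By (2), $\|g1_{X_b}\|_v^2\le\max_{X_b}g^2/\sigma_b^2\le\|g\|_{\xi_b}^2$. Therefore
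$$(g(x)-g(y))^2I^*(x,y)\le\|g\|_{\xi_b}^2\qquad(g\in\mathcal F).\tag{12}$$

### Proof of Lemma 1

Up to a null event, a false selection occurs exactly when the estimated order of some crossing pair is wrong. The estimated difference is normal with mean $f(x)-f(y)$ and variance $(1+o(1))/(nI_\alpha(x,y))$. The PFS lies between the largest of these finitely many error probabilities and their sum, which gives (4).

By homogeneity and (3), the maximum of (4) over all $\alpha$ of unit mass is $1/(2H)$. Replacing a maximizer $\alpha$ by $(1-\epsilon)\alpha+\epsilon\xi/|\xi|$ makes $f$ estimable and retains at least a fraction $1-\epsilon$ of the rate. ∎

### Proof of Lemma 2

The sets $\hat S(\mu)$ and $S(f)$ are different and have the same size.

- If $p\in S(f)$, take $z\in\hat S(\mu)\setminus S(f)$. Then $f(z)>f(p)$ and $\mu(z)\le\mu(p)$.
- If $p\notin S(f)$, take $z\in S(f)\setminus\hat S(\mu)$. Then $f(z)<f(p)$ and $\mu(z)\ge\mu(p)$.

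In both cases $(z,p)$ is crossing and the stated identity holds.

Given $x$ with $\eta(x)\le\eta(z)$, let $q$ be whichever of $z,p$ forms a crossing pair with $x$. Then
$$
\begin{aligned}
|f(x)-f(q)|&\le|f(x)-f(p)|+|f(z)-f(p)|\\
&\le|\delta(x)|+|\delta(p)|+\eta(z)+|f(z)-f(p)|.
\end{aligned}
$$
By the identity, the last two terms sum to at most $|\delta(z)|+|\delta(p)|$. ∎

### Proof of Lemma 3

*Mass.* Put $C_0=0$. Summation by parts and the monotonicity of $U$ give
$$|w|-d_b=\sum_kC_k(\psi_k-\psi_{k+1})=\sum_k\frac{C_k-C_{k-1}}{U(C_k)}\le\int_0^{dl\sigma_{\max}^2}\frac{dC}{U(C)}.$$
Split the range at $3(d+1)\sigma_{\min}^2$ and $3(d+1)\sigma_{\max}^2$, and use the three terms of (7) in turn. The three parts, some of which may be empty, contribute at most $d+1$, $(d+1)\ln\rho$ and $\ln(dl/(d-1))$. Since $d\ge3$, the last is at most $\ln l+1/2$. Adding $d_b\le d$ gives $|w|\le\kappa-1$.

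*Separation.* Suppose $\hat S(\mu)\ne S(f)$, and take $\delta$ and $z$ from Lemma 2. Write
$$\Delta=|f(z)-f(p)|>0,\qquad E_h=\|\delta\|_{w_h}^2,\qquad E=\sum_hE_h.$$
Let $u$ attain $H=H(f)$ in (3). We must show that $EH\ge1$.

If $z\in X_b$, then (12) and Lemma 2 give $E\ge E_b\ge\Delta^2I^*(z,p)\ge1/H_0\ge1/H$.

Otherwise $z=z_k\in X_a$ for some $k$ and some $a\ne b$. Put $U=U(C_k)$. For $x\in Z_k$, superadditivity and (8) give
$$I_w(x)\ge\sum_{j\ge k}(\psi_j-\psi_{j+1})=1/U.$$
By (10) and (2),
$$\delta(x)^2\le UE_h\quad(x\in Z_k\cap X_h),\qquad\delta(p)^2\le\sigma_b^2E_b.\tag{13}$$
We now bound the mass of $u$ on two disjoint groups of partitions.

First, (13) and the Cauchy–Schwarz inequality give $\Delta^2\le(|\delta(z)|+|\delta(p)|)^2\le(U+\sigma_b^2)E$. Since $\Delta^2I_u(z,p)\ge1$, it follows from (11) that
$$E\,(|u_a|+|u_b|)\ge\frac{(\sigma_a+\sigma_b)^2}{U+\sigma_b^2}.\tag{14}$$

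Second, let $J$ be the set of partitions other than $a$ and $b$. Write $c_h=c_h^k$ and $C=\sum_{h\in J}c_h$. For $h\in J$, put
$$\gamma_h=\sqrt{UE_h}+\sqrt{UE_a}+2\sigma_b\sqrt{E_b}.$$
This is positive because $\Delta>0$. By Lemma 2 and (13), each $x\in Z_k\cap X_h$ forms a crossing pair with some $q\notin X_h$ such that $|f(x)-f(q)|\le\gamma_h$. By (11) and (3),
$$I_u(x)\ge I_u(x,q)\ge\gamma_h^{-2}.$$
Thus $\gamma_h^2u_h$ is feasible in the problem defining $c_h$, and $|u_h|\ge c_h/\gamma_h^2$.

Suppose $C>0$, and put $\Theta=\sum_Jc_h^2/C^2$. Since $c_h\le d\sigma_{\max}^2$, we have $\Theta\le\min\{1,d\sigma_{\max}^2/C\}$. The partitions $a$, $b$ and those in $J$ are distinct, so the Cauchy–Schwarz inequality gives
$$\Big(\sum_J\frac{c_h}C\gamma_h\Big)^2=\Big(\sqrt{UE_a}+2\sigma_b\sqrt{E_b}+\sum_J\frac{c_h}C\sqrt{UE_h}\Big)^2\le E\,(U+4\sigma_b^2+U\Theta).$$
Jensen's inequality for $\gamma\mapsto\gamma^{-2}$ now yields
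$$E\sum_J|u_h|\ge E\sum_J\frac{c_h}{\gamma_h^2}\ge\frac C{U+4\sigma_b^2+U\Theta}.\tag{15}$$
If $C=0$, the outer inequality in (15) holds trivially with $\Theta=0$.

It remains to check the three terms in (7). Note that $C_k\le C+d\sigma_a^2$.

*Case I: $U=3\sigma_{\min}^2$ or $U=C_k/(d+1)$.* Since $d\ge3$, in either case $U\le\sigma_a^2+2\sigma_a\sigma_b+C/4$. The denominator in (15) is at most $4(U+\sigma_b^2)$. Adding (14) and (15) gives
$$EH\ge\frac{(\sigma_a+\sigma_b)^2+C/4}{U+\sigma_b^2}\ge1.$$

*Case II: $U=C_k-(2d+4)\sigma_{\max}^2$.* Then $C\ge U+(d+4)\sigma_{\max}^2$, and hence $U\Theta\le d\sigma_{\max}^2$. The denominator in (15) is at most $C$, so $EH\ge1$. ∎

### Proof of Lemma 4

The mass is at most $d\sum_r\lambda_r\le d$. Suppose $\hat S(\mu)\ne S(f)$. Take $\delta$ and $z$ from Lemma 2, define $E_h$ and $E$ as above, and let $z\in X_{h_r}$.

If $r=1$, then (12) gives $E\ge\lambda_1/H_0\ge1/H_\lambda$.

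Let $r\ge2$. By (2), $\delta(x)^2\le\sigma_{\max}^2E_{h_j}/\lambda_r$ for $x\in X_{h_j}$ and $j\le r$. For $1<j<r$, the partition $h_j$ contains a design $x$ with $\eta(x)\le\eta(z)$. By Lemma 2 and the Cauchy–Schwarz inequality, its gap is at most
$$\frac{\sigma_{\max}}{\sqrt{\lambda_r}}\Big(\sqrt{E_{h_j}}+\sqrt{E_{h_r}}+2\sqrt{E_b}\Big)\le\sigma_{\max}\sqrt{6E/\lambda_r}.$$
The gaps of $h_1$ and $h_r$ are at most $|f(z)-f(p)|\le|\delta(z)|+|\delta(p)|$, and so satisfy the same bound. Hence $\Delta_{(r)}^2\le6\sigma_{\max}^2E/\lambda_r$, which gives $E\ge1/H_\lambda$. ∎

### Proof of Theorem 3

*Budget.* Let $\Lambda=N(W+1)+2D=n/(B+4dl)$. The initialization uses at most $2\nu dl+D\le4dl\Lambda$ replications. Loop 1 has $B$ rounds of at most $NW+D$ replications. Loop 2 has at most $B-1$ rounds of at most $N+D$. The total is at most $n$. Since $\sqrt n\le B\le2\sqrt n$,
$$BN(W+1)\ge n-\frac{4dl\,n}B-2DB\ge n-2dl(d+3)\sqrt n>0.\tag{16}$$

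*Loop 1.* The matrix $G$ is positive definite by (2). Put
$$e_j=G^{1/2}(\beta_j-\beta),\qquad Q_j=G^{-1/2}M([Nw(\mu_j)])G^{-1/2}.$$
By (2), $\phi(x)^TG^{-1}\phi(x)\le\sigma(x)^2/\nu$. Therefore $\operatorname{tr}Q_j\le(NW+D)/\nu=1/2$, and $\det(I-Q_j)\ge1-\operatorname{tr}Q_j\ge1/2$.

Conditionally on the history before the replications of round $j$, the vector $e_{j+1}$ is normal with mean $(I-Q_j)e_j$ and covariance $Q_j$. For $Z\sim N(a,Q)$ with $Q\prec I$,
$$\mathbb E\,e^{|Z|^2/2}=\det(I-Q)^{-1/2}\exp\big(\tfrac12a^T(I-Q)^{-1}a\big),$$
where $|Z|$ is the Euclidean norm. It follows that
$$\mathbb E\Big[\exp\big(\tfrac12|e_{j+1}|^2+\tfrac12e_j^TQ_je_j\big)\,\Big|\,\text{history}\Big]\le\sqrt2\,\exp\big(\tfrac12|e_j|^2\big).$$
The vector $e_1$ is centered normal with covariance at most $I/2$, so $\mathbb E\,e^{|e_1|^2/2}\le2^{dl/2}$. Iterating gives
$$\mathbb E\exp\Big(\tfrac12\sum_{j=1}^Be_j^TQ_je_j\Big)\le2^{(dl+B)/2}.$$

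Let $\zeta=N\Gamma(f)/2$, and let $V_1$ count the rounds with $\hat S(\mu_j)\ne S(f)$. In each such round, (6) gives
$$e_j^TQ_je_j\ge N\|\mu_j-f\|_{w(\mu_j)}^2\ge2\zeta.$$
Hence $\mathbb E\,e^{\zeta V_1}\le2^{(dl+B)/2}$.

*Loop 2.* Let $V_2$ count the deleted copies of $S(f)$. If $S(f)$ is one of the two sets compared, then $(x,y)$ is crossing. The estimate is unbiased and normal, with variance at most $1/(NI^*(x,y))$. The conditional probability of deleting $S(f)$ is therefore at most $e^{-N/(2H_0)}\le e^{-\zeta}$. Each round thus multiplies the conditional expectation of $e^{\zeta V_2}$ by at most $2$, and
$$\mathbb E\,e^{\zeta(V_1+V_2)}\le2^{(dl+3B)/2}.$$

The list initially contains $B-V_1$ copies of $S(f)$. A false selection requires all of them to be deleted, so that $V_1+V_2=B$. Markov's inequality gives $\mathrm{PFS}_n\le2^{(dl+3B)/2}e^{-\zeta B}$, and (16) yields (9). ∎

### Proof of Theorem 1

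Part (a) follows from Theorem 3 and Lemma 3, with $W=\kappa-1$ and $\Gamma=1/H$. We prove part (b).

Replacing $f$ by $-f$ and the selected set by its complement, we may assume $m\le t/2$. Then $m-1\le t-L$.

*Instances.* We choose $\chi\in\mathcal F$ with three properties: it has exactly one zero $y_j$ in each of $X_1,\dots,X_L$, it has no other zeros, and it has exactly $m-1$ negative values. To obtain it, add a constant to an injective function in each partition. This produces any number of negative values from $0$ to $|X_h|-1$ for $h\le L$, and from $0$ to $|X_h|$ for $h>L$. Every total up to $t-L$ is therefore available.

Fix $\epsilon\in(0,1)$ and put $s_j=\epsilon^{-2j-1}$. For large $T$ and $2\le j\le L$, define
$$f^0=T\chi+\sum_{i=1}^L\epsilon^{-2i}1_{X_i},\qquad f^j=f^0-(1+\epsilon)s_j1_{X_j}.$$
Then $f^j(y_j)=-s_j$. When $T$ is large enough, the following hold.

- $S(f^0)=\{\chi<0\}\cup\{y_1\}$ and $S(f^j)=\{\chi<0\}\cup\{y_j\}$.
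- Under $f^j$, the pairs $(y_j,y_i)$ with $i<j$ have differences at least $s_j$.
- Under $f^j$, all other crossing pairs have differences at least $s_j/\epsilon$.

*Static cost.* Allocate $\sigma_j(\sigma_j+\tau_j)/s_j^2$ to $y_j$, and $\sigma_i^2(\sigma_j+\tau_j)/(\tau_js_j^2)$ to each $y_i$ with $i<j$. The difference of the sample means at $y_j$ and $y_i$ then has variance $s_j^2$, so these pairs satisfy the constraints in (3).

By (2), $I_\xi(x,y)\ge1/(4\sigma_{\max}^2)$ for all $x\ne y$. Adding $4\sigma_{\max}^2\epsilon^2s_j^{-2}\xi$ therefore satisfies the remaining constraints. Consequently
$$s_j^2H(f^j)\le(\sigma_j+\tau_j)^2+4dl\sigma_{\max}^2\epsilon^2.\tag{17}$$

*Change of measure.* Let $\pi$ be a procedure with $R_\pi(f^0)>0$. Pass to a subsequence of budgets along which the expected fraction spent in each partition $j$ under $f^0$ converges to a limit $\theta_j$. Then $\sum_j\theta_j\le1$.

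We use Lemma 1 of Kaufmann et al. (2016). It states that the sum over designs of the expected number of replications times the Kullback–Leibler divergence is at least the binary relative entropy between the two probabilities of any event determined by the procedure. Apply it to $f^0$, $f^j$ and the event $A$ that $S(f^0)$ is selected. With $n_j$ the number of replications in $X_j$, it gives
$$\mathbb E_{f^0}[n_j]\,\frac{(1+\epsilon)^2s_j^2}{2\sigma_j^2}\ge\mathbb P_{f^0}(A)\ln\frac1{\mathbb P_{f^j}(A)}-\ln2.$$
Here $\mathbb P_{f^0}(A)\to1$ and $\mathbb P_{f^j}(A)\le\mathrm{PFS}_n(f^j)$. Hence
$$\theta_j\ge\frac{2\sigma_j^2R_\pi(f^j)}{(1+\epsilon)^2s_j^2}.\tag{18}$$

Now suppose $R_\pi\ge R^*/c$ on $\mathcal F^\circ$ for some finite $c$. Substitute $R_\pi(f^j)\ge1/(2cH(f^j))$ and (17) into (18), sum over $j$, and let $\epsilon\to0$. This gives
$$c\ge\sum_{j=2}^L\frac{\sigma_j^2}{(\sigma_j+\tau_j)^2}.$$
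Since $\tau_j^2\le(j-1)\sigma_j^2$, the sum is at least
$$\int_1^L\frac{dx}{(1+\sqrt x)^2}=\Big[2\ln(1+\sqrt x)+\frac2{1+\sqrt x}\Big]_1^L\ge\ln L-2\ln2-1>\ln L-2.4.\qquad∎$$

### Proof of Theorem 2

Part (a) follows from Theorem 3 and Lemma 4, with $W=d$ and $\Gamma=1/H_\lambda$.

For part (b), use the same reduction and the same instances $f^j$, with $\epsilon^2<\lambda_l/\lambda_1$. Splitting a unit mass equally between $x$ and $y$ shows that $I^*(x,y)\ge1/(4\sigma_{\max}^2)$. Thus $H_0(f^j)\le4\sigma_{\max}^2/s_j^2$.

Under $f^j$, we have $\Delta_{(r)}\ge s_j$ for all $r$, and $\Delta_{(r)}\ge s_j/\epsilon$ for $r>j$. Therefore $H_\lambda(f^j)\le6\sigma_{\max}^2/(\lambda_js_j^2)$. Now (18) gives
$$\theta_j\ge\frac{\lambda_j}{6c\rho(1+\epsilon)^2}.$$
Sum over $2\le j\le L$ and let $\epsilon\to0$. ∎

### Proof of Corollary 1

Some two adjacent partitions contain a crossing pair with one design in each, since otherwise $S(f)$ would be empty or all of $X$. Hence $\Delta_{(2)}\le2K_1/l$.

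A partition with gap at most $s$ contains a design whose mean is within $s$ of $f_{(m)}$. By the covering assumption, there are at most $K_2sl+2K_3$ such partitions. Taking $s=\Delta_{(r)}$ gives, for $r\ge2$,
$$\frac{r\Delta_{(2)}}{\Delta_{(r)}}\le K_2l\Delta_{(2)}+2K_3\le2K,\qquad K=K_1K_2+K_3\ge1.$$

Next, some crossing pair in two different partitions has difference $\Delta_{(2)}$. If the $m$-th and $(m+1)$-th best designs lie in different partitions, they form such a pair. If they lie in the same partition, that partition has the smallest gap, and the gap of every other partition is attained by a pair containing one of these two designs. By (11), $H\ge H_0\ge4\sigma_{\min}^2/\Delta_{(2)}^2$.

Since $r(r+1)\le3r^2/2$ for $r\ge2$,
$$\frac{6\sigma_{\max}^2}{\lambda_r\Delta_{(r)}^2}\le\frac{36\sigma_{\max}^2K^2}{\Delta_{(2)}^2}\le9\rho K^2H.$$
Also $H_0/\lambda_1\le2H$. Thus $H_\lambda\le9\rho K^2H$, and Theorem 2(a) gives the result. ∎

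### Proof of Proposition 1

We may assume $\epsilon>0$. Let $\mathcal L$ be the likelihood ratio of the observed history under $f$ with respect to $f_0$, and let $q>1$. The conditional $q$-th moment under $f_0$ of the factor contributed by one replication is at most $e^{q(q-1)\epsilon^2/2}$. Hence $\mathbb E_{f_0}\mathcal L^q\le e^{nq(q-1)\epsilon^2/2}$.

False selection is the same event under $f$ and $f_0$. Hölder's inequality therefore gives
$$R_\pi(f)\ge\frac{q-1}qR_\pi(f_0)-\frac{(q-1)\epsilon^2}2.$$
If $\sqrt{2R_\pi(f_0)}>\epsilon$, take $q=\sqrt{2R_\pi(f_0)}/\epsilon$. Otherwise the claim is trivial. ∎
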